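# Balanced Transport Merging for Decentralized Prompt Tuning: Exact Wasserstein Stationarity on Every Connected Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized prompt tuning, each client holds an unordered set of $n$ prompts and merges it with its neighbors' sets by optimal transport (OT). The existing guarantee for this scheme, stated for the algorithm D-FROST, reaches only a neighborhood of stationarity and requires a mixing factor $\rho<1/\sqrt6$. We prove a convergence theorem for every $\rho<1$ and every initialization, without assuming bounded gradients or bounded prompts. It covers any merge that approximates the neighborhood barycenter. For a balanced merge that keeps $n$ prompts and may stop after one inner step, the error floor disappears. The average squared gradient norm over $T$ rounds with $M$ clients is then $O((MT)^{-1/2}+T^{-2/3})$, with a leading term independent of $n$ and of the topology. With exact gradients, repeated merging gives $O(\log T/T)$, which is optimal up to the logarithm. On a fixed graph our step size is $O(n^{-2})$, and we show that this exponent is necessary.

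## 1 Introduction

Prompt tuning adapts a frozen model by learning a few input vectors (Lester et al. 2021). These vectors are cheap to transmit, which suits decentralized federated learning (DFL). Different clients need not order their prompts alike. Nguyen, Ngo, Hoang and Thai (2026) therefore model a prompt set as an empirical measure, and their algorithm D-FROST merges neighboring sets by OT. Their main theorem bounds the average squared Wasserstein gradient at the network barycenter by

$$
\frac{2(\mathcal F(\mu^{(0)}_{\rm avg})-\mathcal F^*)}{\eta T}
+O\!\left(\frac{\eta^2L^2G^2+L^2\delta^2}{1-\mathcal D\rho^2}+\frac{\delta^2}{\eta^2}\right).\tag{1}
$$

Here $\eta$ is the step size, $L$ the smoothness constant, $G$ a gradient bound, $\delta$ an assumed merge error, and $\mathcal D\ge1$ an unspecified constant.

This bound leaves two problems open. First, its last term is at least of order $LG\delta$ for every $\eta$, so it does not give convergence. Second, it assumes $6\mathcal D\rho^2(1+\eta^2L^2)<1$, which excludes large rings and grids. The underlying difficulty is that optimal matchings change with time and can be inconsistent around a cycle of the graph. Merging then need not contract disagreement at the graph's spectral rate.

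**Contributions.**

(i) We identify a weak accuracy condition on the merge. Approximate barycenters satisfy it with their approximation error. A balanced $n$-prompt merge satisfies it with zero error, even when far from a barycenter (Theorem 1).

(ii) We prove a Wasserstein consensus bound for every $\rho<1$, in which arbitrary initial disagreement decays geometrically (Theorem 2).

(iii) We prove a stationarity bound with linear speedup in $M$ and, for the balanced merge, no floor (Theorem 3). Repeated merging makes the deterministic rate nearly optimal in $T$ (Theorem 4).

(iv) We show that the dependence of the step size on $n$ is sharp. We also show that the original D-FROST merge has a true floor, so it must be changed to obtain exact convergence (Propositions 1 and 2).

## 2 Related Works

### 2.1 Matched Averaging and Wasserstein Consensus

Our inner solver is the free-support barycenter iteration of Cuturi and Doucet (2014), with a particular warm start. FedMA uses matched averaging with a central server (Wang et al. 2020). DIMAT (Saadati et al. 2024) gives a linear-speedup rate for decentralized matched averaging, but assumes a uniform spectral gap for the permuted mixing matrices. We make no such assumption.

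Bishop and Doucet (2014) study barycenter consensus on the line, and Jung and Jung (2025) study it in higher dimension. Cisneros-Velarde and Bullo (2020) prove asymptotic consensus of uniform discrete measures under pairwise interpolation. These protocols have no gradient steps. Qiao et al. (2026) compute free-support barycenters by gossiping commonly labeled atoms, so they do not rematch atoms between clients.

### 2.2 Decentralized Optimization

Index-wise decentralized SGD is well understood (Lian et al. 2017; Koloskova et al. 2020). We recover the first two terms of its standard rate for the nonlinear dynamics of OT merging.

The closest geometric result is by Nguyen and Uribe (2027). They obtain $O(T^{-1/2})$ stationarity with exact Fréchet means on manifolds. They assume bounded gradients and a geodesically convex domain smaller than the injectivity radius. The space of prompt sets is singular where prompts collide and has nonunique geodesics, so their theorem does not cover it.

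## 3 Preliminaries

### 3.1 Decentralized Federated Learning

There are $M$ clients with a nonnegative mixing matrix $W$, supported on the edges and self-loops of their graph. Write

$$J=\mathbf 1\mathbf 1^\top/M,\qquad \rho=\|W-J\|_2,\qquad p=1-\rho,$$

and let $w_{\min}$ be the smallest positive entry of $W$.

### 3.2 Prompt Measures and Wasserstein Distance

A prompt list $x\in(\mathbb R^d)^n$ has empirical measure $\mu_x$ and squared norm $\|x\|^2=\frac1n\sum_i|x_i|^2$. Gradients of functions of lists refer to this inner product. We abbreviate

$$W_2(x,y):=W_2(\mu_x,\mu_y)=\min_P\|x-Py\|,$$

where $P$ ranges over permutations. A minimizer is called *optimal for* $(x,y)$. Maps of $\mathbb R^d$ act on lists prompt by prompt, so they commute with permutations. For a network state $x=(x_u)$, put $\|x\|^2=\frac1M\sum_u\|x_u\|^2$.

A functional $\mathcal F$ on $\mathcal P_2(\mathbb R^d)$ with Wasserstein gradient $\nabla\mathcal F$ is *$L$-smooth* if every optimal coupling $(X,Y)$ of any $\mu,\nu$ satisfies

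$$\mathbb E|\nabla\mathcal F(\mu)(X)-\nabla\mathcal F(\nu)(Y)|^2\le L^2W_2^2(\mu,\nu),$$

$$|\mathcal F(\nu)-\mathcal F(\mu)-\mathbb E[\nabla\mathcal F(\mu)(X)\cdot(Y-X)]|\le\tfrac L2W_2^2(\mu,\nu).$$

The norm $\|\nabla\mathcal F(\mu)\|$ is taken in $L^2(\mu)$. It is an $L$-Lipschitz function of $\mu$.

## 4 Decentralized Wasserstein Prompt Tuning

### 4.1 Setup and Objective

We use the formulation of Nguyen et al. (2026). The objective is $\mathcal F=\frac1M\sum_u\mathcal F_u$. At round $t$, client $u$ holds a list $x_u^t$ with measure $\mu_u^{(t)}$. The consensus error is

$$\varepsilon^{(t)}=\min_{\mu\in\mathcal P_2(\mathbb R^d)}\frac1M\sum_uW_2^2(\mu,\mu_u^{(t)}),$$

and the network barycenter $\mu^{(t)}_{\rm avg}$ is any minimizer. All selections below are arbitrary but measurable. Write $f_u(x)=\mathcal F_u(\mu_x)$ and $f(x)=\mathcal F(\mu_x)$.

### 4.2 OT-Based Decentralized Algorithm

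**Algorithm 1.** Set $y_u^{-1}=x_u^0$ and fix $S\ge1$. In round $t=0,1,\dots$, each client $u$ performs two steps.

1. **Local update.** Compute $y_u^t=x_u^t-\eta g_u^t$ from a stochastic gradient $g_u^t$, and send $y_u^t$ to the neighbors.
2. **Balanced merge.** Start from the previous message, $\Phi=y_u^{t-1}$. Repeat $S$ times: choose $P_{uv}$ optimal for $(\Phi,y_v^t)$ whenever $W_{uv}>0$, then set $\Phi\leftarrow\sum_vW_{uv}P_{uv}y_v^t$. Output $x_u^{t+1}=\Phi$.

The messages are those of D-FROST. The merge drops its two regularizers and gives each representative exactly one prompt from each neighbor. One inner step costs $O(n^2d+n^3)$ per neighbor.

Our analysis allows other merges in step 2. For a family $P=(P_{uv})$ of permutations, define

$$(A_Py)_u=\sum_vW_{uv}P_{uv}y_v,\qquad
\mathcal C(P;x,y)=\frac1M\sum_{u,v}W_{uv}\|x_u-P_{uv}y_v\|^2,$$

and let $V(P;y)=\mathcal C(P;A_Py,y)$.

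**Definition 1.** The merge in round $t$ is *$\delta_t$-accurate* if there are families $P^t,Q^t$, with $Q_{uv}^t$ optimal for $(y_u^{t-1},y_v^t)$, such that

$$\|x^{t+1}-A_{P^t}y^t\|\le\delta_t,\qquad V(P^t;y^t)\le V(Q^t;y^t)+\delta_t^2.$$

## 5 Theoretical Analysis

We treat the local merge first and the network second. Proofs are in Appendices A and B.

### 5.1 Accuracy of the Local Merge

Let $\mathcal J_u(\mu)=\sum_vW_{uv}W_2^2(\mu,\mu_{y_v^t})$. A *neighborhood barycenter* $\nu_u$ minimizes $\mathcal J_u$ over $\mathcal P_2(\mathbb R^d)$.

**Theorem 1 (Accurate merges).**

(a) *The balanced merge is $0$-accurate for every $S\ge1$. So is exact minimization of $\mathcal J_u$ over lists of $n$ prompts.*

(b) *Any $n$-prompt merge with $\frac1M\sum_uW_2^2(\mu_u^{(t+1)},\nu_u)\le\delta_t^2$ is $\delta_t$-accurate.*

The hypothesis of (b) is the one used in the consensus proof of Nguyen et al. (2026), so our results cover their model of D-FROST. We do not need their further assumption on the displacement of the network barycenter.

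### 5.2 Global Wasserstein Consensus and Stationarity

**Assumption 1 (Smoothness).** Each $\mathcal F_u$ is $L$-smooth, and $\mathcal F\ge\mathcal F^*$.

**Assumption 2 (Gradient noise).** The vector $g_u^t$ is the gradient at $x_u^t$ of a random $L$-smooth loss of the prompt measure, such as a minibatch loss. These losses are independent across clients and of the past. Conditionally on the past, $g_u^t$ has mean $\nabla f_u(x_u^t)$ and variance at most $\sigma^2$.

**Assumption 3 (Heterogeneity).** For every list $x$, $\frac1M\sum_u\|\nabla f_u(x)-\nabla f(x)\|^2\le\zeta^2$.

**Assumption 4 (Mixing).** The matrix $W$ is symmetric and doubly stochastic, and $\rho<1$.

The exact-gradient model behind (1) satisfies these with $\sigma=0$ and $\zeta\le G$. Define

$$\gamma=\frac{w_{\min}^2}{4n^2M^2},\qquad
\tau=\frac{\log(eM)}p,\qquad
\chi=\frac{2M^2}{w_{\min}},\qquad
\mathcal N=\rho^2\Big(\frac{\zeta^2}{p^2}+\frac{\sigma^2}p\Big).$$

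Let $s_0^2$ be the variance of the $nM$ pooled initial prompts, and put

$$\mathcal I=\min\{s_0^2,\varepsilon^{(0)}/\gamma\},\qquad
\Delta=\mathcal F(\mu^{(0)}_{\rm avg})-\mathcal F^*+L\mathcal I.$$

Below, $C$ and $c_0$ are positive absolute constants. Theorems 2–4 use Assumptions 1–4, $\delta_t$-accurate merges with $\mathbb E\delta_t^2\le\delta^2$, and a step size $0<\eta\le c_0/(\kappa L)$. They hold in each of two regimes:

- **(A)** The initialization and $\delta$ are arbitrary, and $\kappa=\tau\max\{\tau,1/\gamma\}$.
- **(B)** The clients start from the same measure, $\delta=0$, and $\kappa=\tau\sqrt n$.

**Theorem 2 (Wasserstein consensus).** *For every $t\ge0$,*

$$\mathbb E\varepsilon^{(t)}\le C\big(\chi e^{-\gamma t/8}\varepsilon^{(0)}+\eta^2\mathcal N+\chi\delta^2/\gamma\big).$$

In particular, balanced merging alone reaches consensus at a linear rate from every start, in every dimension.

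**Theorem 3 (Wasserstein stationarity).** *For every $T\ge1$,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal F(\mu^{(t)}_{\rm avg})\|^2
\le C\Big(\frac\Delta{\eta T}+\frac{\eta L\sigma^2}M+\eta^2L^2\mathcal N+\frac{\delta^2}{\eta^2}\Big).\tag{2}$$

*For Algorithm 1 with any $S\ge1$ we have $\delta=0$, and a suitable $\eta$ bounds the left side by*

$$C\left(\sqrt{\frac{L\Delta\sigma^2}{MT}}+\mathcal N^{1/3}\Big(\frac{L\Delta}T\Big)^{2/3}+\frac{\kappa L\Delta}T\right).\tag{3}$$

Thus neither a finite prompt budget nor a finite number of inner steps forces a floor. If the initial prompts have norm at most $D$, then $\mathcal I\le D^2$. The first term of (3) is therefore bounded independently of $n$, $d$ and the topology.

Theorem 3 also gives a bound of the form (1) for all $\rho<1$ and all $\eta\le1/L$. Suppose gradients are exact and bounded by $G$, and take $\kappa$ from (A). Then the left side of (2) is at most

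$$C\Big(\frac\Delta{\eta T}+\kappa^2\eta^2L^2G^2+\frac{\delta^2}{\eta^2}\Big).$$

For $\eta L\le c_0/\kappa$ this follows from (2). For larger steps it follows from $\|\nabla\mathcal F\|\le G$. The term $L\mathcal I$ in $\Delta$, absent from (1), accounts for initial disagreement and vanishes for a common start.

The heterogeneity term can be suppressed by communicating several times per gradient step, as in Euclidean methods (Lu and De Sa 2021).

**Theorem 4 (Repeated merging).** *Let $\delta=0$, and set $g_u^t=0$ unless $t$ is a multiple of an integer $R\ge1$. Then*

$$\frac1T\sum_{j<T}\mathbb E\|\nabla\mathcal F(\mu^{(jR)}_{\rm avg})\|^2
\le C\Big(\frac\Delta{\eta T}+\frac{\eta L\sigma^2}M+e^{-p(R-1)/4}\eta^2L^2\mathcal N\Big).$$

*If $\sigma=0$, the left side can be made at most $\epsilon$ with $T=O(1+\kappa L\Delta/\epsilon)$ gradient steps and $R=O(p^{-1}\log(2+\zeta^2/\epsilon))$.*

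For $n=M=1$ the problem is smooth nonconvex minimization, which needs $\Omega(L\Delta/\epsilon)$ gradients in high dimension (Carmon et al. 2020). The dependence on $\epsilon$ is therefore optimal for gradient steps, and optimal up to a logarithm for rounds.

## 6 Lower Bounds

The first example is analogous to the twisted states of oscillator rings (Wiley et al. 2006). Proofs are in Appendix C.

**Proposition 1 (The exponent of $n$ is sharp).** *Let $M=3$, $d=2$, $n\ge2$, and $W=\rho I+(1-\rho)J$ with $0<\rho<1$. There is an initialization with $\varepsilon^{(0)}>0$ for which the following hold. In both cases every balanced merge returns the exact neighborhood barycenter.*

(a) *With zero losses, $\varepsilon^{(t)}\ge(1-3/n^2)^t\varepsilon^{(0)}$.*

(b) *If $\eta L\ge3/n^2$, there are losses satisfying Assumptions 1–3 with $\sigma=\zeta=0$ and gradients bounded by some $G>0$, such that $\|\nabla\mathcal F(\mu^{(t)}_{\rm avg})\|\ge2G/3$ for all $t$.*

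For this $W$, (2) holds when $\eta L\le c_W/n^2$, for a constant $c_W>0$, and fails when $\eta L\ge3/n^2$.

Letting $\rho\to0$ in (a) shows that exact barycenter merges do not contract disagreement by $\mathcal D\rho^2$ for any graph-independent $\mathcal D$. The argument for (1) uses such a contraction, and we do not rely on it.

The D-FROST merge assigns the pooled neighborhood prompts $z_a$ to representatives using a softmax plan $\pi$ of total mass one, with a free target marginal. It then sets $\phi_i=\sum_a\pi_{ai}z_a/(\sum_a\pi_{ai}+\lambda)$.

**Proposition 2 (The unbalanced merge has a floor).** *Start this solver at the client's previous prompts. Let $S\ge1$ and $0<\eta L\le1$. In each case below, there is an instance with identical losses and exact gradients on which $\|\nabla\mathcal F(\mu^{(t)}_{\rm avg})\|$ has a limit bounded away from zero, uniformly in $S$ and $\eta$.*

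(a) *$\lambda>0$, with any $n$ and any entropy weight.*

(b) *$\lambda=0$ and $n=3$, with nearest-representative assignments and ties split evenly.*

## 7 Conclusion

Balanced OT merging reaches exact Wasserstein stationarity on every connected graph, from any initialization and with a fixed prompt budget. For arbitrary initialization, the step size has the best possible dependence on $n$. We do not claim that the dependence on $M$ and $w_{\min}$ is sharp. Time-varying graphs and multiple local steps are not covered.

## References

- Bishop, A. N., and Doucet, A. 2014. Network consensus in the Wasserstein metric space of probability measures. arXiv:1404.0145.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. 2020. Lower bounds for finding stationary points I. *Mathematical Programming* 184.
- Carmona, R., and Delarue, F. 2018. *Probabilistic Theory of Mean Field Games with Applications I*. Springer.
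- Cisneros-Velarde, P., and Bullo, F. 2020. Distributed Wasserstein barycenters via displacement interpolation. arXiv:2012.08610.
- Cuturi, M., and Doucet, A. 2014. Fast computation of Wasserstein barycenters. *ICML*.
- Goles, E., and Olivos, J. 1980. Periodic behaviour of generalized threshold functions. *Discrete Mathematics* 30.
- Jung, P., and Jung, Y. M. 2025. Network consensus in the Wasserstein space of probability measures defined on multi-dimensional Euclidean spaces. arXiv:2509.25895.
- Koloskova, A., Loizou, N., Boreiri, S., Jaggi, M., and Stich, S. 2020. A unified theory of decentralized SGD with changing topology and local updates. *ICML*.
- Lester, B., Al-Rfou, R., and Constant, N. 2021. The power of scale for parameter-efficient prompt tuning. *EMNLP*.
- Lian, X., et al. 2017. Can decentralized algorithms outperform centralized algorithms? *NeurIPS*.
- Lu, Y., and De Sa, C. 2021. Optimal complexity in decentralized training. *ICML*.
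- Moreau, J.-J. 1965. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93.
- Nguyen, D. T., and Uribe, C. A. 2027. On the finite-time analysis of intrinsic decentralized Riemannian optimization. arXiv:2612.47449.
- Nguyen, Q. M., Ngo, H. M., Hoang, T. N., and Thai, M. T. 2026. D-FROST: Decentralized federated prompt-tuning via optimal transport for non-IID and imbalanced data. arXiv:2609.01802.
- Qiao, X., et al. 2026. Decentralized free-support Wasserstein barycenter. arXiv:2612.35021.
- Rockafellar, R. T. 1966. Characterization of the subdifferentials of convex functions. *Pacific J. Math.* 17.
- Saadati, N., et al. 2024. DIMAT: Decentralized iterative merging-and-training for deep learning models. *CVPR*.
- Wang, H., et al. 2020. Federated learning with matched averaging. *ICLR*.
- Wiley, D., Strogatz, S., and Girvan, M. 2006. The size of the sync basin. *Chaos* 16.
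- Yang, Y., Poggio, T., Chuang, I., and Ziyin, L. 2025. Topological invariance and breakdown in learning. Preprint.

## Appendix A: Additional Preliminaries

**Smoothness on lists.** The identity is optimal for $(x,y)$ whenever $y$ is close enough to $x$. An $L$-smooth functional therefore induces a differentiable function of lists, whose gradient lists the values of the Wasserstein gradient at the prompts. This gradient has pointwise Lipschitz constant at most $L$ everywhere, so it is $L$-Lipschitz. It commutes with permutations.

**Barycenters.** Let $\nu$ be a barycenter of measures $\mu_v$ with weights $\alpha_v$. Glue optimal couplings of $Z\sim\nu$ with $Y_v\sim\mu_v$. Then

$$Z=\sum_v\alpha_vY_v\quad\text{almost surely},\tag{4}$$

because otherwise the law of the right side would have smaller cost.

**Matching costs.** The matrix $A_P$ is doubly stochastic on the $nM$ prompts, and its positive entries are at least $w_{\min}$. Expanding squares gives

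$$\mathcal C(P;x,y)=V(P;y)+\|x-A_Py\|^2,\tag{5}$$

$$V(P;y)=\|y\|^2-\|A_Py\|^2=\frac1{2M}\sum_{u,v,v'}W_{uv}W_{uv'}\|P_{uv}y_v-P_{uv'}y_{v'}\|^2.\tag{6}$$

In particular, $\sqrt{V(P;\cdot)}$ is a seminorm bounded by $\|\cdot\|$.

Lipschitz properties related to the next lemma appear in Carmona and Delarue (2018, Chapter 5) and Yang et al. (2025).

**Lemma 1 (Gradient fields).** *Let $\phi$ be a permutation-invariant function of lists with $L$-Lipschitz gradient. For each $x$ there is an $L$-Lipschitz gradient field $H:\mathbb R^d\to\mathbb R^d$ with $\nabla\phi(x)=H(x)$.*

*Proof.* The function $\psi=\phi+\frac L2\|\cdot\|^2$ is convex, invariant and $2L$-smooth. Hence

$$\psi(Px)\ge\psi(x)+\langle\nabla\psi(x),Px-x\rangle+\tfrac1{4L}\|P\nabla\psi(x)-\nabla\psi(x)\|^2.$$

With $q=\nabla\psi(x)/(2L)$, this says $\langle q,P(x-q)\rangle\le\langle q,x-q\rangle$ for every $P$. So the pairs $(q_i,x_i-q_i)$ are cyclically monotone. By Rockafellar (1966), they lie in the subdifferential of a closed convex function $\varphi$. Thus $q_i=\operatorname{prox}_\varphi(x_i)$.

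The proximal map is a firmly nonexpansive gradient field (Moreau 1965). Therefore $H=L(2\operatorname{prox}_\varphi-I)$ works. Rockafellar's explicit formula for $\varphi$ makes this choice measurable. ∎

**Lemma 2 (Doubly stochastic matrices).** *Let $A$ be doubly stochastic of order $N\le nM$, with positive entries at least $w_{\min}^2$. Then, for all $a\in(\mathbb R^d)^N$,*

$$2\gamma(\|a\|^2-\|Aa\|^2)\le\|a-Aa\|^2.$$

*Proof.* Put

$$E=\langle a,a-Aa\rangle=\frac1{2N}\sum_{i,j}A_{ij}|a_i-a_j|^2.$$

Join $i$ and $j$ when $A_{ij}+A_{ji}>0$. Obtain $\tilde a$ by subtracting the mean of $a$ on each component. This changes neither $E$ nor $a-Aa$.

Within a component, Cauchy–Schwarz along a simple path gives $|a_i-a_j|^2\le2N^2E/w_{\min}^2$. Variance is half the mean squared pairwise distance, so $\|\tilde a\|^2\le E/(4\gamma)$. Now $E\le\|\tilde a\|\,\|a-Aa\|$ gives $4\gamma E\le\|a-Aa\|^2$. Finally, $\|a\|^2-\|Aa\|^2\le2E$. ∎

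Applying the lemma to an eigenvector of $W^2$ with eigenvalue $\rho^2$ gives $\gamma\le p$. (This is trivial if $\rho=0$.)

## Appendix B: Theoretical Analysis (More Details)

### B.1 Accuracy of the Local Merge

*Proof of Theorem 1.* The first inner step of the balanced merge uses a valid family $Q^t$. If successive steps use $P$ and $P'$, then

$$V(P';y^t)\le\mathcal C(P';A_Py^t,y^t)\le V(P;y^t).$$

The last family therefore satisfies Definition 1 with $\delta_t=0$.

Next, suppose an output minimizes $\frac1M\sum_u\mathcal J_u$ over lists to within $\delta_t^2$. Choose $P_{uv}^t$ optimal for $(x_u^{t+1},y_v^t)$. Comparing with $A_{P'}y^t$ and using (5), we get

$$V(P^t;y^t)+\|x^{t+1}-A_{P^t}y^t\|^2\le V(P';y^t)+\delta_t^2$$

for every family $P'$. Taking $P'=P^t$ and $P'=Q^t$ proves $\delta_t$-accuracy. This finishes (a).

For (b), glue an optimal coupling of $\mu$ and $\nu_u$ to the variables in (4). Expanding squares gives $\mathcal J_u(\mu)\le\mathcal J_u(\nu_u)+W_2^2(\mu,\nu_u)$. So the preceding paragraph applies. ∎

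### B.2 Global Wasserstein Consensus and Stationarity

The proof has three steps. We first absorb the differences between clients' gradients into changes of coordinates on $\mathbb R^d$. We then show that the remaining disagreement decays, with no forcing from noise or heterogeneity. Finally, we prove descent in the new coordinates.

Put

$$c=30\eta L\tau,\qquad\theta=2c+6nc^2,\qquad\bar\theta=\frac{1+\theta}{1-\theta}.$$

For small $c_0$, both regimes give $c\le1/50$, $\theta\le1/2$ and $\eta L\le c_0p$. Regime (A) also gives

$$\theta\le3c\le90c_0\gamma,\qquad c\le p,\qquad c^2\le\eta L\le\gamma.\tag{7}$$

The constants $C$ in the recursions below do not depend on $c_0$, which is fixed last.

#### Step 1. Moving Coordinates

By Lemma 1, write $g_u^t=H_u^t(x_u^t)$, where $H_u^t$ is an $L$-Lipschitz gradient field. Starting from $X_u^0=Y_u^{-1}=I$, define maps of $\mathbb R^d$ by

$$B^t=I-\frac\eta M\sum_vH_v^t\circ X_v^t,\qquad
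Y_u^t=(I-\eta H_u^t)\circ X_u^t\circ(B^t)^{-1},$$

$$X_u^{t+1}=\sum_vW_{uv}Y_v^t,\qquad Z_u^t=Y_u^{t-1}\circ(B^t)^{-1}.$$

Inductively, $X_u^t$ and $Y_u^t$ both average to $I$ over $u$. These maps are used only in the analysis.

For a vector field $h$, let $\operatorname{circ}(h)$ be the supremum of $|\oint h\cdot dz|/\ell^2$ over closed rectifiable curves, where $\ell>0$ is the length of the curve. This is a seminorm that vanishes on gradient fields. Call a map $U$ *flat* if

$$\operatorname{Lip}(U-I)\le c,\qquad\operatorname{circ}(U-I)\le c^2/2.$$

Flat maps are bijections, by the contraction principle.

**Lemma 3 (Flatness).** *For all $t$, $\operatorname{Lip}(B^t-I)\le c$, and the maps $X_u^t,Y_u^t,Z_u^t$ are well defined and flat.*

*Proof.* Let $H$ be an $L$-Lipschitz gradient field and $U$ a Lipschitz map. On a closed curve, $\oint H(U(z))\cdot dU(z)=0$. Hence

$$\oint H(U(z))\cdot dz=-\oint[H(U(z))-H(U(z_0))]\cdot d(U-I)(z),$$

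where $z_0$ is the starting point. At arclength $s$ we have $|z-z_0|\le\min\{s,\ell-s\}$. Integrating gives

$$\operatorname{circ}(H\circ U)\le\tfrac L4\operatorname{Lip}(U)\operatorname{Lip}(U-I).\tag{8}$$

Assume that $X_v^s$ is flat for all $v$ and all $s\le t$. Then $\operatorname{Lip}(B^s-I)\le\eta L(1+c)\le c$. So $B^s$ is invertible, with $\operatorname{Lip}((B^s)^{-1}-I)\le2\eta L$. Put

$$U_{kv}=X_v^{t-k}\circ(B^{t-k})^{-1}\circ\cdots\circ(B^t)^{-1}.$$

The definitions give

$$Y_u^t-I=\sum_v(I-J)_{uv}\,(X_v^t-I-\eta H_v^t\circ X_v^t)\circ(B^t)^{-1}.$$

Unrolling shows that each of $Y_u^t-I$, $X_u^{t+1}-I$ and $Z_u^t-I$ has the form

$$h=\eta\sum_{k=0}^t\sum_v\alpha_{kv}\,H_v^{t-k}\circ U_{kv}.$$

For $Y_u^t$ the coefficients are $-(W^k-J)_{uv}$, and for $X_u^{t+1}$ they are $-(W^{k+1}-J)_{uv}$. For $Z_u^t$ they are $1/M$ when $k=0$ and $-(W^{k-1}-J)_{uv}$ otherwise.

Each row of $W^k-J$ has $\ell_1$ norm at most

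$$\min\{2,\sqrt M\rho^k\}\le2\sqrt e\,e^{-k/\tau}.$$

The inequality follows by taking the geometric mean with weight $1/\log(eM)$ on the second term. Thus $\sum_v|\alpha_{kv}|\le9e^{-k/\tau}$ in all three cases.

Let $b=c/30\le1/1500$ and $r_k=32b+2bk/\tau$. The quantity $1+\operatorname{Lip}(U-I)$ is submultiplicative under composition. Therefore

$$\operatorname{Lip}(U_{kv})\le e^{r_k},\qquad \operatorname{Lip}(U_{kv}-I)\le r_ke^{r_k}.$$

We also have $e^{2r_k-k/\tau}\le1.05\,e^{-k/(2\tau)}$, $\sum_ke^{-k/(2\tau)}\le3\tau$ and $\sum_kke^{-k/(2\tau)}\le4\tau^2$. With (8), these give

$$\operatorname{Lip}(h)\le9\cdot1.05\cdot3b\le c,\qquad
\operatorname{circ}(h)\le\tfrac94\cdot1.05\cdot104\,b^2\le c^2/2.$$

This closes the induction. ∎

Flat maps may move prompts far, but they nearly preserve comparisons between matchings.

**Lemma 4 (Comparing matchings).** *Let $U,U'$ be flat and let $a,b$ be lists. Put $m(P)=\|a-Pb\|^2$ and $m'(P)=\|U(a)-PU'(b)\|^2$. For all permutations $P,Q$,*

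$$|m'(P)-m'(Q)-m(P)+m(Q)|\le\theta\,(m(P)+m(Q)).$$

*Proof.* Relabel $b$ so that $Q=I$, and write $(Pb)_i=b_{\pi(i)}$. Let $h=U-I$, $k=U'-I$ and $\Sigma=m(P)+m(I)$. The expression inside the absolute value is twice

$$\langle h(a),(I-P)b\rangle+\langle a,(I-P)k(b)\rangle+\langle h(a),(I-P)k(b)\rangle.\tag{9}$$

Each cycle of $\pi$ defines a closed polygon $b_i\to a_i\to b_{\pi(i)}\to a_{\pi(i)}\to\cdots$ with at most $2n$ edges. The squared edge lengths of all polygons sum to $n\Sigma$. Their perimeters therefore satisfy $\sum\ell^2\le2n^2\Sigma$.

The integral of $h$ along $b_i\to a_i\to b_{\pi(i)}$ differs from $h(a_i)\cdot(b_{\pi(i)}-b_i)$ by at most $c/2$ times the sum of the two squared edge lengths. Sum over $i$ and apply the circulation bound. The first term of (9) is then at most $(c/2+nc^2)\Sigma$ in absolute value.

The second term equals $\frac1n\sum_ik(b_{\pi(i)})\cdot(a_{\pi(i)}-a_i)$. It obeys the same bound, using the paths $a_i\to b_{\pi(i)}\to a_{\pi(i)}$.

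In the third term, the increments of $k$ sum to zero on each cycle. We may therefore subtract from $h$ its value at one vertex. The cycle then contributes at most $(c\ell/2)(c\ell)/n$, and all cycles together contribute at most $nc^2\Sigma$. Adding the three bounds proves the lemma. ∎

#### Step 2. Network Consensus

Define lists

$$w_u^t=(X_u^t)^{-1}(x_u^t),\qquad z_u^t=B^t(w_u^t),\qquad a_u^t=B^t(z_u^{t-1}),$$

with $z^{-1}=x^0$. Then $y_u^t=Y_u^t(z_u^t)$ and $y_u^{t-1}=Z_u^t(a_u^t)$. Set

$$e^t=w^{t+1}-A_{P^t}z^t,\qquad V_t=V(P^t;z^t),\qquad K_t=\mathcal C(P^t;w^{t+1},z^t)=V_t+\|e^t\|^2.$$

Write $\hat z_u=(A_{P^t}z^t)_u$. Then

$$(A_{P^t}y^t)_u-X_u^{t+1}(\hat z_u)=\sum_vW_{uv}\big[(Y_v^t-I)(P_{uv}^tz_v^t)-(Y_v^t-I)(\hat z_u)\big].$$

The right side has network norm at most $c\sqrt{V_t}$. Since $(X_u^{t+1})^{-1}$ is $(1-c)^{-1}$-Lipschitz, Definition 1 gives

$$\|e^t\|^2\le3\delta_t^2+3c^2V_t.\tag{10}$$

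The next lemma exchanges the two arguments of a symmetric two-step energy. This device goes back to Goles and Olivos (1980), and it is the reason for the warm start.

**Lemma 5 (Contraction).** *In regime (A), along every sample path, $K_0\le C(\varepsilon^{(0)}+\delta_0^2)$ and, for $t\ge1$,*

$$K_t\le(1-\gamma/2)K_{t-1}+C(\delta_t^2+\delta_{t-1}^2).\tag{11}$$

*In regime (B), $K_t=0$ for all $t$.*

*Proof.* Write $z=z^t$, $a=a^t$ and $Q=Q^t$. Apply Lemma 4 to each pair in (6). Definition 1 then gives

$$V_t\le\bar\theta\,V(Q;z)+2\delta_t^2.\tag{12}$$

Since $Q_{uv}$ is optimal for $(Z_u^t(a_u),Y_v^t(z_v))$, Lemma 4 also gives

$$\|a_u-Q_{uv}z_v\|^2\le\bar\theta\,W_2^2(a_u,z_v)\le\bar\theta(1+c)^2W_2^2(z_u^{t-1},w_v^t).$$

For $t=0$, averaging yields $V(Q;z)\le\mathcal C(Q;a,z)\le C\varepsilon^{(0)}$. With (10) and (12), this bounds $K_0$. For $t\ge1$, the symmetry of $W$ yields

$$\mathcal C(Q;a,z)\le\bar\theta(1+c)^2K_{t-1}.\tag{13}$$

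Let $A=A_{P^{t-1}}$ and $e'=z-Aa$. Since $B^t-I$ is $c$-Lipschitz, $\|e'\|\le\|e^{t-1}\|+c\sqrt{K_{t-1}}$. By (10),

$$\|e'\|^2\le6\delta_{t-1}^2+8c^2K_{t-1}.$$

By (6), $V(Q;Aa)\le\|a\|^2-\|A_QAa\|^2$. Applying Lemma 2 to $A_QA$ gives

$$\sqrt{V(Q;z)}\le\frac{\|a-A_QAa\|}{\sqrt{2\gamma}}+\|e'\|\le\frac{\|a-A_Qz\|+2\|e'\|}{\sqrt{2\gamma}}.$$

Square this and use (5) to obtain

$$(1+\gamma)V(Q;z)\le\mathcal C(Q;a,z)+4\|e'\|^2.$$

Together with (10), (12) and (13), this gives, in both regimes,

$$K_t\le\frac{1+C\theta}{1+\gamma}K_{t-1}+C(\delta_t^2+\delta_{t-1}^2).$$

In regime (A), (7) makes $C\theta\le\gamma/4$, which proves (11). In regime (B), $K_0=0$ and all $\delta_t$ vanish. ∎

**Lemma 6 (Total matching cost).** $\displaystyle\sum_{t<T}\mathbb EK_t\le C(\mathcal I+T\delta^2/\gamma)$.

*Proof.* Only regime (A) needs proof. Summing (11) gives the bound with $\varepsilon^{(0)}/\gamma$ in place of $\mathcal I$.

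Let $s_t^2$ be the pooled variance of $w^t$. The pooled variance of $z^t$ is at most $(1+c)^2s_t^2$, and applying $A_{P^t}$ lowers it by exactly $V_t$. Young's inequality gives

$$s_{t+1}^2\le(1+\gamma)\big((1+c)^2s_t^2-V_t\big)+(1+1/\gamma)\|e^t\|^2.$$

Add $K_t$ to both sides and use (7) and (10):

$$s_{t+1}^2+K_t/2\le(1+2\gamma)s_t^2+6\delta_t^2/\gamma.$$

For $m=\min\{T,\lceil1/\gamma\rceil\}$, this implies $\sum_{t<m}\mathbb EK_t\le C(s_0^2+T\delta^2/\gamma)$.

If $T>m$, some $t_0<m$ therefore has $\mathbb EK_{t_0}\le C\gamma(s_0^2+T\delta^2/\gamma)$. Summing (11) from $t_0$ bounds the remaining terms. ∎

Let $D_t^2=M^{-2}\sum_{u,v}W_2^2(w_u^t,w_v^t)$. Then

$$D_0^2\le4\varepsilon^{(0)}\le4\mathcal I,\qquad D_{t+1}^2\le\chi K_t\le K_t/\gamma.\tag{14}$$

For the first bound, a Dirac mass at the pooled mean shows that $\varepsilon^{(0)}\le s_0^2$. For the second, join $w_u^{t+1}$ to $z_v^t$ whenever $W_{uv}>0$. This bipartite graph is connected because $W^{2k}\to J$. Its squared edge distances sum to at most $MK_t/w_{\min}$, and a simple path has at most $2M$ edges. Cauchy–Schwarz gives the claim.

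It remains to bound the size of the coordinate changes. Put

$$h_v^t=X_v^t-I,\qquad
\Xi_t=\frac1{M^2}\sum_{u,v}\mathbb E\|h_v^t(w_u^t)\|^2,\qquad
b_t=\mathbb E(D_t^2+K_t).$$

In regime (B), $b_t=0$.

Suppress the index $t$. Let $\xi_v=g_v-\nabla f_v(x_v)$, and let $\Pi_{uv}$ be optimal for $(w_u,w_v)$. These permutations are determined before the round's samples are drawn. Define $r_{uv}$ by

$$H_v(X_v(w_u))=\nabla f_v(w_u)+\Pi_{uv}\xi_v+r_{uv}.\tag{15}$$

Explicitly,

$$r_{uv}=[H_v(X_v(w_u))-H_v(\Pi_{uv}x_v)]+[\nabla f_v(\Pi_{uv}x_v)-\nabla f_v(w_u)].$$

Since $\Pi_{uv}x_v=X_v(\Pi_{uv}w_v)$, we have $\|r_{uv}\|\le L(3W_2(w_u,w_v)+\|h_v(w_u)\|)$. Hence

$$M^{-2}\sum_{u,v}\mathbb E\|r_{uv}\|^2\le L^2(18b_t+2\Xi_t).\tag{16}$$

**Lemma 7 (Size of the coordinate changes).** *We have $\Xi_0=0$ and*

$$\Xi_{t+1}\le(1-p/4)\Xi_t+Cp(\eta^2\mathcal N+b_t).$$

*Proof.* The definitions and (15) give

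$$h_v^{t+1}(z_u^t)=\sum_j(W-J)_{vj}\big[h_j^t(w_u^t)-\eta\nabla f_j(w_u^t)-\eta\Pi_{uj}\xi_j-\eta r_{uj}\big].$$

Take mean squares over $u$, $v$ and the randomness. The noise is conditionally centered, and $W-J$ annihilates constants. So the first three terms together have mean square at most

$$\rho^2(\sqrt{\Xi_t}+\eta\zeta)^2+\rho^2\eta^2\sigma^2\le\rho\Xi_t+p\eta^2\mathcal N.$$

Next, $\|h_v^{t+1}(w_u^{t+1})\|\le\|h_v^{t+1}(z_j^t)\|+c\|w_u^{t+1}-P_{uj}^tz_j^t\|$ for every $j$. Averaging with weights $W_{uj}$ shows that passing from $z^t$ to $w^{t+1}$ adds at most $c\sqrt{\mathbb EK_t}$ to the root mean square. By (16) and Young's inequality,

$$\Xi_{t+1}\le(1+p/2)(\rho\Xi_t+p\eta^2\mathcal N)+\frac6p\big[\eta^2L^2(18b_t+2\Xi_t)+c^2\mathbb EK_t\big].$$

Now use $\eta L\le c_0p$, together with $c\le p$ in regime (A) or $K_t=0$ in regime (B). ∎

*Proof of Theorem 2.* Let $\Theta_t=M^{-2}\sum_{u,v}W_2^2(x_v^t,w_u^t)$. Each $w_u^t$ is a competitor in the definition of $\varepsilon^{(t)}$. Also,

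$$W_2(x_v,w_u)\le(1+c)W_2(w_v,w_u)+\|h_v(w_u)\|.$$

Thus

$$\varepsilon^{(t)}\le\Theta_t,\qquad\mathbb E\Theta_t\le3b_t+2\Xi_t.\tag{17}$$

Lemma 5 and (14) give $b_t\le C\chi(e^{-\gamma t/8}\varepsilon^{(0)}+\delta^2/\gamma)$. Unrolling Lemma 7 and using $\gamma\le p$ bounds $\Xi_t$ by a constant times this quantity, plus $C\eta^2\mathcal N$. Substitute both bounds in (17). ∎

#### Step 3. Global Optimization Convergence

Put

$$\Psi_t=\frac1M\sum_u\mathbb Ef(w_u^t)-\mathcal F^*,\qquad
\Lambda_t=\frac1M\sum_u\mathbb E\|\nabla f(w_u^t)\|^2.$$

Smoothness gives $\Lambda_t\le2L\Psi_t$. Expand each $\mathcal F(\mu_u^{(0)})$ around $\mu^{(0)}_{\rm avg}$. The linear terms cancel by (4), so $\Psi_0\le\Delta$.

The mean of $W_2^2(\mu^{(t)}_{\rm avg},\mu_{w_u^t})$ over $u$ is at most $2\varepsilon^{(t)}+2\Theta_t$. By (17),

$$\mathbb E\|\nabla\mathcal F(\mu^{(t)}_{\rm avg})\|^2\le2\Lambda_t+CL^2(b_t+\Xi_t).\tag{18}$$

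**Lemma 8 (Descent).**

$$\Psi_{t+1}\le\Psi_t-\frac\eta2\Lambda_t+C\eta L^2(b_t+\Xi_t)+\frac{3L\eta^2\sigma^2}{2M}+\frac L2\mathbb EK_t+\sqrt{\Lambda_{t+1}\,\mathbb E\|e^t\|^2}.\tag{19}$$

*Proof.* Averaging (15) over $v$ gives

$$z_u^t=w_u^t-\eta(\nabla f(w_u^t)+\bar\xi_u+\bar r_u).$$

Here $\bar\xi_u$ is conditionally centered, with variance at most $\sigma^2/M$. Smoothness, Young's inequality and $\eta L\le1/6$ give

$$\mathbb Ef(z_u^t)\le\mathbb Ef(w_u^t)-\frac\eta2\mathbb E\|\nabla f(w_u^t)\|^2+2\eta\,\mathbb E\|\bar r_u\|^2+\frac{3L\eta^2\sigma^2}{2M}.$$

For the merge, smoothness and permutation invariance give

$$f(w_u^{t+1})\le f(z_v^t)+\langle\nabla f(w_u^{t+1}),w_u^{t+1}-P_{uv}^tz_v^t\rangle+\tfrac L2\|w_u^{t+1}-P_{uv}^tz_v^t\|^2.$$

Average with weights $W_{uv}/M$. The linear terms reduce to $\frac1M\sum_u\langle\nabla f(w_u^{t+1}),e_u^t\rangle$. (Nguyen and Uribe (2027) use a similar cancellation for exact Fréchet means.) Cauchy–Schwarz and (16) finish the proof. ∎

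*Proof of Theorem 3.* By (7) and (10), the last term of (19) is at most

$$\tfrac\eta4\Lambda_{t+1}+3\delta^2/\eta+3L\,\mathbb EK_t.$$

In regime (B) that term is zero. Sum over $t<T$, and use $\frac\eta4\Lambda_T\le\Psi_T$ and (18):

$$\sum_{t<T}\mathbb E\|\nabla\mathcal F(\mu^{(t)}_{\rm avg})\|^2
\le C\Big[\frac\Delta\eta+\frac{T\eta L\sigma^2}M+\frac{T\delta^2}{\eta^2}+\frac L\eta\sum_{t<T}\mathbb EK_t+L^2\sum_{t<T}(b_t+\Xi_t)\Big].$$

Lemma 7 gives $\sum_{t<T}\Xi_t\le C(T\eta^2\mathcal N+\sum_{t<T}b_t)$. In regime (A), Lemma 6, (14) and $L/\gamma\le1/\eta$ give

$$\frac L\eta\sum_{t<T}\mathbb EK_t+L^2\sum_{t<T}b_t\le C\Big(\frac{L\mathcal I}\eta+\frac{T\delta^2}{\eta^2}\Big).\tag{20}$$

In regime (B) the left side of (20) is zero. This proves (2).

For (3), use Theorem 1(a) and take

$$\eta=\min\Big\{\frac{c_0}{\kappa L},\ \Big(\frac{M\Delta}{L\sigma^2T}\Big)^{1/2},\ \Big(\frac\Delta{L^2\mathcal NT}\Big)^{1/3}\Big\}.$$

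Entries with a zero denominator are omitted. If $\Delta=0$, the clients already share a minimizer and no step is needed. ∎

*Proof of Theorem 4.* In rounds without a gradient step, take $H_u^t=0$. Lemmas 3–6 are unchanged. In these rounds Lemma 7 holds without $\eta^2\mathcal N$, and (19) holds without its three terms containing $\eta$. Unrolling Lemma 7 gives

$$\sum_{j<T}\Xi_{jR}\le CTe^{-p(R-1)/4}\eta^2\mathcal N+C\sum_{t<TR}b_t.\tag{21}$$

Put $\psi_t=\Psi_t+L\varepsilon^{(0)}$, so that $\psi_0\le2\Delta$. In regime (A), (10) and Lemma 5 give $\|e^t\|^2\le Cc^2(1-\gamma/2)^t\varepsilon^{(0)}$. Since $\Lambda_{t+1}\le2L\Psi_{t+1}$, the last term of (19) is at most $\alpha_t\psi_{t+1}$, where $\alpha_t=Cc(1-\gamma/4)^t$. By (7), $\sum_t\alpha_t\le1/2$. In regime (B), take $\alpha_t=0$.

Multiply (19) by $\prod_{s<t}(1-\alpha_s)\in[1/2,1]$ and telescope:

$$\frac\eta4\sum_{j<T}\Lambda_{jR}\le2\Delta+C\eta L^2\sum_{j<T}(b_{jR}+\Xi_{jR})+\frac{3TL\eta^2\sigma^2}{2M}+\frac L2\sum_{t<TR}\mathbb EK_t.$$

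Now apply (18), (21), and (20) with horizon $TR$ and $\delta=0$. For the final assertion, take $\eta=c_0/(\kappa L)$ and note that $\eta^2L^2\mathcal N\le\zeta^2$ when $\sigma=0$. ∎

## Appendix C: Proofs of the Lower Bounds

*Proof of Proposition 1.* Identify $\mathbb R^2$ with $\mathbb C$, and put $\vartheta=2\pi/(3n)$ and $q=(1-\rho)/3$. Client $u\in\{0,1,2\}$ holds the vertices $e^{ik\vartheta}$ of the regular $3n$-gon with $k\equiv u\pmod3$.

Take a prompt $a$ of the merging client and prompts $b,b'$ of the other two. Their weighted variance is

$$q(1-2q)(|a-b|^2+|a-b'|^2)+q^2|b-b'|^2.$$

All three distances are at least the side length, and one is at least the shortest diagonal. Since $q<1-2q$, the minimum is attained exactly when $b,b'$ are the two neighbors of $a$. These triples form a coupling. By (4), the unique neighborhood barycenter is the client's own polygon scaled by $1-\beta$, where

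$$0<\beta=2q(1-\cos\vartheta)\le\frac3{2n^2}.$$

When started at a positive multiple of the client's polygon, the balanced merge matches each prompt to the nearest one in angle. It therefore returns the same output for every $S$. With zero losses, $\varepsilon^{(t)}=(1-\beta)^{2t}\varepsilon^{(0)}$, which proves (a).

For (b), put $G=\beta/((1-\beta)\eta)$, so that $0<G\le L$. Let $\mathcal F_u(\mu)=\int\varphi(|z|)\,d\mu$, where

$$\varphi'(r)=-G\max\{0,\min\{r,2-r\}\}.$$

These losses are $L$-smooth and bounded below, and their gradients are bounded by $G$. The local update scales each polygon by $1/(1-\beta)$, and the merge undoes this. So the state never changes.

With equal weights, the triples of least variance are exactly the consecutive ones. By (4), every network barycenter is supported on the circle of radius $(1+2\cos\vartheta)/3\in[2/3,1]$. On that circle the gradient has norm at least $2G/3$. ∎

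*Proof of Proposition 2.* For (a), take $d=1$ and $\mathcal F_u(\mu)=\frac L2\int(z-1)^2d\mu$, and start all prompts at $1$. All prompts remain equal, so every softmax plan is uniform. Their common value obeys

$$x^{t+1}=\frac{(1-\eta L)x^t+\eta L}{1+n\lambda}.$$

The gradient norm therefore tends to $Ln\lambda/(n\lambda+\eta L)\ge Ln\lambda/(n\lambda+1)$.

For (b), take two adjacent clients holding $(-1,-1,1)$ and $(-1,1,1)$. Let $\mathcal F_u(\mu)=\frac{4L}{9\pi^2}\sin(\frac{3\pi}2\int z\,d\mu)$, which is $L$-smooth. The clients' means are $\pm1/3$, so their gradients vanish. Every representative receives only prompts at its own location, so the merge changes nothing. The network barycenter has mean zero, and its gradient norm is $2L/(3\pi)$ in every round. ∎
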